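# Sharp Limits of Item-Personalized Local Differential Privacy for Discrete Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item-Oriented Personalized Local Differential Privacy (IPLDP) gives every item $x$ its own budget $\varepsilon_x$. Its authors asked for the most accurate mechanism and, finding this intractable, proposed a randomized response called IPRR. We study the optimal large-sample minimax loss of non-interactive mechanisms when the budgets are attached to inputs, and when they are attached to outputs as in IPLDP. For input budgets, and for every domain size and budget vector, we determine the optimal $l_2$ loss up to an error of the order of one item's variance plus a constant. The answer is $\min_\tau\sum_x[\tau(e^{\varepsilon_x}(1-\tau)-1)]^{-1}$, and a similar formula governs the $l_1$ loss. We also give an explicit necessary and sufficient condition for IPRR to be exactly $l_2$-optimal in this model. For output budgets and $k\to\infty$ sensitive items, the optimal $l_2$ loss is $(1+o(1))k^{-1}(\sum_x1/\sinh(\varepsilon_x/2))^2$, provided that this sum is of order at least $k$ and no single term is comparable to it. The matching mechanism uses orthogonal matrices whose rows have individually prescribed skew.

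**Keywords:** Discrete distribution estimation · Local differential privacy · Item-oriented personalization · Minimax risk

## 1 Introduction

Estimating how often each answer occurs in a population is a basic statistical task, and the answers are rarely equally sensitive. In a workplace survey, admitting to fraud is more dangerous than admitting to lateness, and reporting no misconduct needs no protection. Local Differential Privacy (LDP) lets users randomize their own answers, but it protects all of them at one level.

Li, Zhu, Zhang and Xie [13] introduced IPLDP to give each item its own budget. They formulated the search for the best mechanism as an optimization over square stochastic matrices (their problem (5)). They then restricted the form of the matrix and obtained IPRR. Their stated aims were to protect inputs and outputs equivalently, and to keep each item unaffected by the sensitivity of the others. This leaves three questions. What is the best possible accuracy? When does IPRR attain it? Can the two aims be met?

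We address these questions for non-interactive mechanisms, in the worst case over the distribution, as the number of users grows. To our knowledge, leading constants were previously known only when all sensitive items share one budget [20, 21]. Our main contributions are:

1. When each *input* has its own budget, we determine the optimal $l_2$ and $l_1$ losses up to explicit additive errors, for all budgets. A simple one-parameter mechanism attains them (Theorem 3).
2. In that model, we prove that IPRR is exactly $l_2$-optimal if and only if an explicit inequality holds for every pair of sensitive items (Theorem 5).
3. When each *output* has its own budget, we solve the minimax form of problem (5) up to a factor $1+o(1)$ for large domains. The conditions hold, for example, whenever the budgets lie in a fixed compact subinterval of $(0,\infty)$ (Theorem 6).
4. We show that both aims have limits. Under input budgets, the smallest budget raises the error of every privacy level with at least two items (Theorem 4). Moreover, the two models have different optima on large domains with a fixed spread of budgets (Corollary 1).

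Section 2 reviews related work, and Sections 3 and 4 give the definitions. Section 5 presents the mechanisms, Section 6 states the optimality results, and Section 7 evaluates them on an example. Section 8 concludes. The proofs are in the appendices.

## 2 Related Work

For a single budget, Ye and Barg [20] found the exact minimax constant. Optimized unary encoding [19] approaches it on large domains, and suitable block designs attain it [17]. Murakami and Kawamoto [15] added non-sensitive items. Acharya et al. [1] allowed a budget for each ordered pair of inputs and found the order of the risk in two special cases. Gu et al. [7] designed unary encodings for a symmetric notion with several levels. Output-dependent budgets were studied for a mutual-information objective in [22].

The closest work is by Yoon et al. [21]. For one budget together with non-sensitive items, they express the exact $l_2$ constant as a saddle value, and they give sufficient conditions for randomized response to be optimal. Their result is more precise than Theorem 3 in that case. Our results allow arbitrarily many levels and show that their conditions are also necessary.

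Theorem 5 uses the extreme-ray description of private mechanisms [10] and the first-order argument of optimal design theory [11]. The parameter in Theorem 4 is the complement of the blanket mass of [4]. Our matrices use the block structure of Wallis [18] and McFarland [14], and a size reduction from Alexeev, Jasper and Mixon [2], who treat balanced entries. Equalizing Fourier modes and separating their supports is in the spirit of constructions of flat polynomials [9, 16].

## 3 Preliminaries

### 3.1 Problem Statement

The finite domain $\mathcal D$ consists of a set $\mathcal D_S$ of $k\ge2$ sensitive items, with budgets $\varepsilon_x\in(0,\infty)$, and a possibly empty set $\mathcal D_N$ of non-sensitive items. Each of $n$ users draws $X_i$ independently from $p$ and reports $Y_i\sim Q(\cdot|X_i)$. The mechanism $Q$ has a finite output set. For $x\in\mathcal D_S$, put

$$r_x=\frac1{e^{\varepsilon_x}-1},\qquad h_x=\frac1{\sinh(\varepsilon_x/2)},\qquad R=\sum_{x\in\mathcal D_S}r_x,\qquad H=\sum_{x\in\mathcal D_S}h_x .$$

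We set $r_x=0$ on $\mathcal D_N$. We write $e_x$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $u$ for the uniform distribution on $\mathcal D_S$.

### 3.2 Distribution Estimation Method

A vector-valued function $g$ of the output is *unbiased on* $\mathcal A\subseteq\mathcal D$ if $\mathbb E[g(Y)\mid X=x]=e_x$ for all $x\in\mathcal A$. When $\mathcal A=\mathcal D$, we simply call it unbiased. The estimate $\hat p=\frac1n\sum_ig(Y_i)$ then satisfies

$$n\,\mathbb E\|\hat p-p\|^2=\operatorname{Var}_pg:=\mathbb E\|g(Y)-p\|^2 .$$

If $Q$ is square and invertible, $g$ is unique and gives the empirical estimate of [13].

### 3.3 Utility Evaluation Method

For $s\in\{1,2\}$, let $l_s=\sum_x|\hat p_x-p_x|^s$ and

$$\mathcal R_s(Q)=\inf_{(\hat p_n)}\limsup_{n\to\infty}\ \sup_p\ n^{s/2}\,\mathbb E[l_s].$$

The infimum is over all estimators, biased or not. Put $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$. The following is a form of the Hájek–Le Cam bound.

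**Lemma 1.** *Suppose that $\mathcal R_s(Q)<\infty$ and that $p$ has support $\mathcal A$ with $|\mathcal A|\ge2$. Then some $\mathbb R^{\mathcal A}$-valued $g$, unbiased on $\mathcal A$, satisfies $\mathcal R_s(Q)\ge\gamma_s\sum_{x\in\mathcal A}(\operatorname{Var}_pg_x)^{s/2}$.*

## 4 Output Budgets and Input Budgets

### 4.1 Privacy Definitions

**Definition 1 (IPLDP [13]).** A mechanism with output set $\mathcal D$ satisfies IPLDP if

1. $Q(y|x)\le e^{\varepsilon_y}Q(y|x')$ for all $y\in\mathcal D_S$ and $x,x'\in\mathcal D$;
2. for $y\in\mathcal D_N$, we have $Q(y|x)>0$ exactly when $x=y$.

**Definition 2 (input privacy).** A mechanism with any finite output set is *input-private* if $Q(y|x)\le e^{\varepsilon_x}Q(y|x')$ for all outputs $y$, all $x\in\mathcal D_S$ and all $x'\in\mathcal D$.

Definition 2 is an instance of the framework in [1]. Let $M_s^{\rm out}$ and $M_s^{\rm in}$ be the infima of $\mathcal R_s(Q)$ under Definitions 1 and 2, respectively.

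### 4.2 Relationship between the Definitions

Input privacy says that, under every prior, no report multiplies the odds that the user holds $x$ by more than $e^{\varepsilon_x}$. IPRR satisfies both definitions. Its transition probabilities, estimator and variance are

$$Q(y|x)=\frac{r_y+\mathbb 1[y=x]}{1+R},\quad g(y)=(1+R)e_y-r,\quad \operatorname{Var}_pg=(1+R)^2-\|p+r\|^2. \tag{1}$$

This variance has the unique maximizer $p_x^*=\max(t-r_x,0)$, where $t$ is chosen so that the entries sum to one [13, Lemma 2].

IPLDP alone does not imply input privacy. If we swap the inputs with the smallest and largest budgets before applying IPRR, then IPLDP still holds. However, the odds of the most sensitive item can now grow by $e^{\varepsilon_{\max}}$. We therefore study both models.

## 5 Mechanisms and Distribution Estimation

### 5.1 Poisson Subset Response

For $0<\tau<1-e^{-\varepsilon_{\min}}$ and $x\in\mathcal D_S$, define

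$$I_x(\tau)=\tau\big(e^{\varepsilon_x}(1-\tau)-1\big),\qquad V_x(\tau)=1/I_x(\tau).$$

Set $V_x=0$ on $\mathcal D_N$.

**Definition 3 ($\tau$-PSR).** Form a random set $S$ by including each item $x$ independently with probability $\theta_x=\tau r_x/(1-\tau)$. With probability $\tau$, add the user's own item to $S$. Report $S$. The estimator is

$$g_x(S)=\frac{\mathbb 1[x\in S]-\theta_x}{\tau(1-\theta_x)}.$$

With equal budgets, $\mathcal D_N=\emptyset$ and $\tau=(1-e^{-\varepsilon})/2$, this is optimized unary encoding [19].

**Theorem 1.** *$\tau$-PSR is input-private, $g$ is unbiased, and $\operatorname{Var}_pg_x\le V_x(\tau)+p_x/\tau$ for all $p$ and $x$.*

### 5.2 Orthogonal Response

IPLDP allows only one output per item. We therefore need a square matrix that is orthogonal on zero-sum vectors and whose rows have ranges suited to their budgets.

**Theorem 2.** *Fix $B\ge1$, $\eta\in(0,1]$ and a positive integer $\Gamma$. For all sufficiently large $k$, the following holds. Divide $k$ rows into $\Gamma$ groups whose sizes differ by at most one, and choose any $\beta_1,\dots,\beta_\Gamma\in[1,B]$. Then there is a $k\times k$ matrix $Z$ such that*

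$$Z\mathbf 1=Z^\top\mathbf 1=0,\qquad Z^\top Z=ZZ^\top=kI-\mathbf 1\mathbf 1^\top, \tag{2}$$

*and all entries in group $a$ lie in $[-(1+\eta)/\beta_a,\ (1+\eta)\beta_a]$.*

Index $Z$ by $\mathcal D_S$, write $\beta_y$ for the parameter of row $y$, and suppose that $\beta_y\le e^{\varepsilon_y/2}$. Put

$$c_y=(1+\eta)\frac{\beta_y+e^{\varepsilon_y}/\beta_y}{e^{\varepsilon_y}-1},\qquad C=\sum_yc_y,\qquad \tau_0=\frac{1-e^{-\varepsilon_{\min}}}2 .$$

**Definition 4 (orthogonal response).** A sensitive input $x$ produces $y\in\mathcal D_S$ with probability $(c_y+Z_{yx})/C$. A non-sensitive input produces itself with probability $\tau_0$, and produces $y\in\mathcal D_S$ with probability $(1-\tau_0)c_y/C$.

**Lemma 2.** *Orthogonal response satisfies IPLDP. Its empirical estimate has $\operatorname{Var}_pg\le C^2/k+2h_{\max}+4$ for every $p$.*

## 6 Utility Analysis

We first consider input budgets. Define

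$$\Phi_s=\min_{0<\tau<1-e^{-\varepsilon_{\min}}}\ \sum_{x\in\mathcal D_S}V_x(\tau)^{s/2},\qquad k_{\rm eff}=\frac R{1+r_{\max}} .$$

**Theorem 3 (optimal losses under input budgets).** *Let $\tau$ attain $\Phi_s$. For every domain and every budget vector,*

$$\Phi_s-2\max_xV_x(\tau)^{s/2}\ \le\ \frac{M_s^{\rm in}}{\gamma_s}\ \le\ \Phi_s+|\mathcal D|^{1-s/2}\tau^{-s/2}, \tag{3}$$

*and $\tau$-PSR achieves the upper bound. Consequently:*

*(a) $1-\sqrt{8/k_{\rm eff}}\le M_2^{\rm in}/\Phi_2\le1+1/k_{\rm eff}$.*

*(b) If the budgets lie in a fixed compact subinterval of $(0,\infty)$, $k\to\infty$ and $|\mathcal D|=o(k^2)$, then $M_1^{\rm in}\sim\gamma_1\Phi_1$.*

Taking $\tau=\tau_0$ gives $\Phi_2\le4R(1+r_{\max})$, whereas the variance in (1) is at least $(1+R)(R-r_{\max})$. Thus IPRR loses a factor of order at least $k_{\rm eff}$ when $k_{\rm eff}$ is large.

The next result explains why one parameter suffices: every input-private mechanism has its own $\tau$, which limits all privacy levels at once.

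**Theorem 4 (the levels are coupled).** *Let $Q$ be input-private and put $\tau=1-\sum_y\min_xQ(y|x)$. Then $\tau\le1-e^{-\varepsilon_{\min}}$. Let $\mathcal A$ consist of $j\ge2$ sensitive items with a common budget $\varepsilon$, let $p$ be uniform on $\mathcal A$, and let $g$ be unbiased on $\mathcal A$. Then*

$$\frac1j\sum_{x\in\mathcal A}\operatorname{Var}_pg_x\ \ge\ \frac{(1-1/j)^2}{\tau(e^\varepsilon(1-\tau)-1)}\ \ge\ \frac1{4\varepsilon_{\min}(e^\varepsilon-1)} .$$

We next determine exactly when IPRR cannot be improved.

**Theorem 5 (exact optimality of IPRR).** *Let $p$ be positive on $\mathcal D_N$. Put $m=(p+r)/(1+R)$, and put $b_x=1+p_x/r_x$ for $x\in\mathcal D_S$. IPRR minimizes $\operatorname{Var}_pg$ over all input-private mechanisms and unbiased $g$ if and only if*

$$\frac{p_xp_{x'}}{r_xr_{x'}}+b_xm_x+b_{x'}m_{x'}\ \ge\ \frac{1+\|m\|^2}2\quad\text{for all distinct }x,x'\in\mathcal D_S. \tag{4}$$

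*Moreover, $\mathcal R_2(\mathrm{IPRR})=M_2^{\rm in}$ if and only if (4) holds at $p=p^*$.*

Suppose there is one budget $\varepsilon$ and $\mathcal D_N\neq\emptyset$. Substituting $p^*$ shows that (4) holds exactly when

$$e^\varepsilon\ge|\mathcal D_N|+\sqrt{\tfrac12(|\mathcal D|-1)(|\mathcal D|-2)},\qquad\text{or}\qquad k=2\ \text{ and }\ (e^\varepsilon-1)^2\le\tfrac{2(|\mathcal D|-2)}{|\mathcal D|-1}.$$

These are the sufficient conditions of [21, Theorem 4(a)] for $k\ge2$.

IPRR was motivated by the rarity of sensitive items, but rarity can prevent its optimality. For example, (4) fails whenever $p_x=p_{x'}=0$ and $r_x+r_{x'}\le(1+R)/2$.

Finally, we turn to IPLDP itself.

**Theorem 6 (optimal $l_2$ loss under IPLDP).** *For all budgets, $M_2^{\rm out}\ge(H-h_{\max})^2/k$. For every $\eta\in(0,1]$ there is $k_0(\eta)$ such that, for $k\ge k_0(\eta)$ and all budgets,*

$$M_2^{\rm out}\le\frac{\big((1+\eta)H+\eta k\big)^2}k+2h_{\max}+5.$$

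*The upper bound is achieved by an empirical estimate, for every $n$ and $p$. In particular, $M_2^{\rm out}\sim H^2/k$ whenever $k\to\infty$, $H/k$ is bounded away from zero, and $h_{\max}=o(H)$.*

Since $I_x(\tau)\le\sinh^2(\varepsilon_x/2)$ for every $\tau$, we have $\Phi_2\ge\sum_xh_x^2$. Theorems 3 and 6 therefore give the following comparison.

**Corollary 1.** *If the budgets lie in a fixed compact subinterval of $(0,\infty)$ and $k\to\infty$, then*

$$M_2^{\rm in}/M_2^{\rm out}\ge(1-o(1))\,k\sum_xh_x^2/H^2 .$$

*If the empirical variance of the $h_x$ also stays bounded away from zero, then for large $k$, asymptotically optimal IPLDP mechanisms are not input-private.*

## 7 Evaluation

We evaluate the formulas for four equally frequent budgets $0.1,0.4,0.7,1$, the levels in the first experiment of [13]. The entries are leading terms as $k\to\infty$; no simulation is involved.

| Mechanism | Guarantee | Worst-case $n\,\mathbb E[l_2]$ |
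|---|---|---|
| IPRR | Definitions 1 and 2 | $10.7\,k^2$ |
| Optimal single-budget mechanism | Budget $0.1$ for all sensitive items | $399.7\,k$ |
| PSR with $\tau\approx0.051$ (optimal) | Definition 2 | $120.7\,k$ |
| Orthogonal response (optimal) | Definition 1 | $55.0\,k$ |

## 8 Conclusion

We found the leading constant of the minimax $l_2$ loss for input budgets whenever $k_{\rm eff}\to\infty$, and for IPLDP under the conditions of Theorem 6. We also characterized the exact optimality of IPRR under input budgets. PSR can be used at any domain size, whereas orthogonal response is an existence result with an unquantified threshold $k_0$. We have not treated interactive protocols, the $l_1$ constant under IPLDP, or the IPLDP constant when $H=o(k)$ or $h_{\max}$ is comparable to $H$.

## A Mechanisms and Distribution Estimation

### A.1 Proof of Theorem 1

The range of $\tau$ ensures $\theta_x<1$. Let $\nu$ be the law of $S$ before the user's item is added. Every input $x'$ has $Q(S|x')\ge(1-\tau)\nu(S)$. A sensitive input $x$ has

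$$Q(S|x)=(1-\tau)\nu(S)+\tau\,\mathbb 1[x\in S]\,\nu(S)/\theta_x\le e^{\varepsilon_x}(1-\tau)\nu(S).$$

This proves privacy. The report contains $x$ with probability $\mu=\theta_x+\tau(1-\theta_x)p_x$, so $g$ is unbiased. Since $\mu(1-\mu)\le\mu(1-\theta_x)$,

$$\operatorname{Var}_pg_x\le\frac{\theta_x}{\tau^2(1-\theta_x)}+\frac{p_x}\tau=V_x(\tau)+\frac{p_x}\tau.\qquad\square$$

### A.2 Proof of Theorem 2

We use Pippenger's theorem [3, Section 4.7]. For fixed $T\ge2$ and $\delta>0$, a regular $T$-uniform hypergraph has a matching covering all but a $\delta$ fraction of its vertices, provided that its maximum codegree is a sufficiently small fraction of its degree.

*Packing fact.* Fix $\delta>0$ and a set $\mathcal T$ of $T$ nonzero vectors in a finite $\mathbb F_2$-space $U$. For large $N=2^\ell$, there are injective linear maps $U\to\mathbb F_2^\ell$ whose images of $\mathcal T$ are disjoint and cover at least $(1-\delta)N$ points.

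To see this, take all such images as edges of a hypergraph on $\mathbb F_2^\ell\setminus\{0\}$. The general linear group is transitive on ordered pairs of distinct vertices. Hence the hypergraph is regular, with codegree-to-degree ratio $(T-1)/(N-2)\to0$. The case $T=1$ is immediate.

We choose $\delta$ small, then $d$ large, then $\sigma_0$ large, and finally let $k\to\infty$. Choose $N=2^\ell$ with $\sigma_0\le\sqrt k/N<2\sigma_0$, and put

$$L'=\lceil k/(\Gamma N)\rceil,\qquad L=\Gamma L',\qquad K=LN,\qquad \sigma=\sqrt K/N .$$

Then $0\le K-k<\Gamma N$, $L=\sigma^2N$ and $\sigma\in[\sigma_0,3\sigma_0]$. We first construct a matrix $A$ with $AA^\top=KI$, as an $L\times L$ array of $N\times N$ blocks.

**Step 1: the entry values.** Let $G=\mathbb F_2^d$ and $\chi_t(z)=(-1)^{t\cdot z}$. For group $a$, take a two-valued function $f^0$ on $G$ with mean zero and mean square one, which is positive on a set of odd size. For large $d$, its values can be chosen within $\delta$ of $\beta_a$ and $-1/\beta_a$. Oddness makes every Fourier coefficient $\hat f^0(t)$ with $t\ne0$ nonzero.

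For $t\neq0$, let $w_t$ be the largest number $2^i12^j$ (with $i,j\ge0$) not exceeding $\sigma^2/\hat f^0(t)^2$. Kronecker products give a Hadamard matrix $W_t$ of order $w_t$. Define

$$f=\sum_{t\ne0}\hat f(t)\chi_t,\qquad \hat f(t)=\operatorname{sign}(\hat f^0(t))\,\sigma/\sqrt{w_t}.$$

Since $\log_212$ is irrational, the ratios of consecutive numbers $2^i12^j$ tend to one. Thus $\|f-f^0\|_\infty\le\delta$ for large $\sigma_0$. Parseval's identity gives $\sum_t1/w_t\ge\sigma^{-2}$.

Let $\Omega=\prod_{t\ne0}[w_t]$ and $U=G\oplus\bigoplus_{v\ne0}(G/\langle v\rangle)^{w_v}$. For $j\in\Omega$, define a linear map $\phi_j:G\to U$ as follows. The first component of $\phi_j(t)$ is $t$. Its $v$-component has $t\bmod v$ in position $j_v$ and zero elsewhere. For nonzero $t,t'$,

$$\phi_j(t)=\phi_{j'}(t')\iff t=t'\ \text{ and }\ j_v=j'_v\text{ for all }v\ne t. \tag{5}$$

Put $\Delta_a=|\Omega|$ and $\mathcal T_a=\{\phi_j(t):j\in\Omega,\ t\ne0\}$. Then

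$$T_a:=|\mathcal T_a|=\Delta_a\sum_t1/w_t\ge\Delta_a/\sigma^2 .$$

Only finitely many tuples $(w_t)$ occur as $k$ and $\beta_a$ vary. All estimates below are therefore uniform.

**Step 2: placing tiles.** Let $P=\prod_a\Delta_aT_a$, and let $m_0$ be the largest multiple of $P$ with $\Gamma m_0\le(1-\delta)N$. Put $M_a=m_0/(\Delta_aT_a)$, so that $M_a\Delta_a^2\le m_0\sigma^2\le L'$.

Index block rows and block columns by $[\Gamma]\times\mathbb Z_{L'}$. For $a,a'\in[\Gamma]$, $z\in\mathbb Z_{L'}$ and $0\le b<M_a$, form a *tile of type $a$* with block rows and block columns

$$(a,\ z-\Delta_ai)\quad\text{and}\quad(a',\ z+b\Delta_a^2+j),\qquad0\le i,j<\Delta_a .$$

The difference $b\Delta_a^2+\Delta_ai+j<L'$ determines $b,i,j$, so distinct tiles share no block. Each block row of group $a$ meets $\Gamma m_0/T_a$ tiles. Each block column meets $m_0/T_a$ tiles of each type $a$.

For each block row, the packing fact assigns an injective linear map $U\to\mathbb F_2^\ell$ to every tile meeting it, with disjoint images of $\mathcal T_a$. The same is possible for each block column. Take the union of $P/T_a$ copies of each $\mathcal T_a$ in the direct sum of their spaces, and pack $m_0/P$ images of this union. Every block row and block column then uses exactly $\Gamma m_0$ nonzero *labels* in $\mathbb F_2^\ell$.

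**Step 3: filling the tiles.** Identify the block rows of a tile with $\Omega$, and likewise its block columns. Let $\Psi_i$ and $\Psi'_j$ be the assigned maps. For each $t\ne0$, fix $t^*\in G$ with $t\cdot t^*=1$, and put $z_{ij}=\sum_{t:W_t(i_t,j_t)=-1}t^*$. In position $(\xi,\zeta)\in\mathbb F_2^\ell\times\mathbb F_2^\ell$ of block $(i,j)$, place

$$f\big((\Psi_i\phi_j)^\top\xi+(\Psi'_j\phi_i)^\top\zeta+z_{ij}\big).$$

Blocks outside the tiles are zero for now.

Apply the orthogonal Walsh transform on both sides of every block. For each $t\ne0$, block $(i,j)$ now has the entry $N\hat f(t)\chi_t(z_{ij})$ at row label $\Psi_i\phi_j(t)$ and column label $\Psi'_j\phi_i(t)$. Its other entries vanish.

Fix $t$ and all coordinates of $i,j$ other than $i_t,j_t$. By (5), the row of this entry depends only on $i_t$, and its column only on $j_t$. Also $\chi_t(z_{ij})=\pm W_t(i_t,j_t)$ with a fixed sign. These entries therefore form $\pm N\hat f(t)W_t$, which is $N\sigma=\sqrt K$ times an orthogonal matrix.

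A used row determines its tile, by disjointness of the labels. By (5), it then determines $t$ and the fixed coordinates. The same holds for columns. Hence these submatrices partition the used rows and the used columns.

**Step 4: the unused labels.** Each block row and block column has $\rho=N-\Gamma m_0\le2\delta N$ unused labels. Number them $0,\dots,\rho-1$, beginning with the zero vector. Put $w=\lfloor\sigma^2/(8\delta)\rfloor$, so that $4w\rho\le L$.

Let $F_0$ be an $L\times L$ block-diagonal orthogonal matrix with blocks of orders in $[w,2w)$ and entries bounded by $\sqrt{2/w}$. Discrete Hartley matrices provide such blocks. Let $F_b$ be $F_0$ with its columns shifted cyclically by $4wb$. The matrices $F_0,\dots,F_{\rho-1}$ have disjoint supports. Place $\sqrt K F_b$ on the rows and columns with unused label number $b$, and undo the Walsh transforms.

The resulting matrix $A$ satisfies $AA^\top=KI$. This step changes each entry by at most $\sigma\sqrt{2/w}\le6\sqrt\delta$. The entries in group $a$ are thus within $2\delta+6\sqrt\delta$ of the interval $[-1/\beta_a,\beta_a]$, and are bounded by $B'=B+1$. Only the zero labels contribute to row and column sums. Hence the orthogonal matrix $O=A/\sqrt K$ has row and column sums bounded by the constant $\sqrt{2w}$.

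**Step 5: reducing the order, as in [2].** Select $e=K-k$ rows whose removal leaves the required group sizes, and any $e$ columns. Let $O_{11}$ be their intersection, and partition $O$ accordingly. For large $\sigma_0$,

$$\|O_{11}\|\le eB'/\sqrt K\le\Gamma B'/\sigma_0\le1/2 .$$

Put $O'=O_{22}+O_{21}(I-O_{11})^{-1}O_{12}$. If $z=(I-O_{11})^{-1}O_{12}x$, then $O$ maps $(z,x)$ to $(z,O'x)$. Therefore $O'$ is orthogonal. The entries of $O'-O_{22}$ are bounded by

$$2eB'^2/K\le2\Gamma B'^2/(\sigma_0\sqrt K).$$

The entries of $O_{12}\mathbf 1$ and $O_{22}\mathbf 1$ are bounded by a constant. Those of $(O'-O_{22})\mathbf 1$ are bounded by a constant times $\sqrt{e/K}\sqrt e$, which is also bounded. Thus $O'$ has bounded row sums, and likewise bounded column sums.

**Step 6: centering.** Let $v=\mathbf 1/\sqrt k$. Choose $\varsigma\in\{\pm1\}$ so that $\omega=O'v-\varsigma v$ has $\|\omega\|^2\ge2$. The orthogonal matrix $O''=(I-2\omega\omega^\top/\|\omega\|^2)O'$ maps $v$ to $\varsigma v$. By Step 5, the entries of $\omega$ and $O'^\top\omega$ are of order at most $k^{-1/2}$. Hence those of $O''-O'$ are of order at most $1/k$.

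Now $Z=\sqrt k\,(O''-\varsigma vv^\top)$ satisfies (2). Its entries in group $a$ lie within

$$2\delta+6\sqrt\delta+2\Gamma B'^2/\sigma_0+o(1)$$

of $[-1/\beta_a,\beta_a]$. Our choices can make this less than $\eta/B$. $\square$

### A.3 Proof of Lemma 2

The interval $[c_y-(1+\eta)/\beta_y,\ c_y+(1+\eta)\beta_y]$ has positive endpoints with ratio $e^{\varepsilon_y}$. It contains every $c_y+Z_{yx}$. It also contains $(1-\tau_0)c_y$, since $\tau_0\le(e^{\varepsilon_y}-1)/(\beta_y^2+e^{\varepsilon_y})$. The probabilities sum to one by (2), so IPLDP holds.

Put $z=u-Z^\top c/k$, and define

$$g(y)=z+\tfrac CkZ^\top e_y\quad(y\in\mathcal D_S),\qquad g(x)=u+(e_x-u)/\tau_0\quad(x\in\mathcal D_N).$$

A sensitive input $x$ gives mean $u+Z^\top Ze_x/k=e_x$. A non-sensitive input $x$ gives mean $(1-\tau_0)u+\tau_0g(x)=e_x$. Thus $g$ is unbiased.

For sensitive $y$, we have $\|g(y)-z\|^2\le C^2/k$. For non-sensitive $x$, the vector $g(x)-z$ is the orthogonal sum of $(e_x-u)/\tau_0$ and $Z^\top c/k$, so its squared norm is at most $2/\tau_0^2+C^2/k$. Non-sensitive outputs have total probability at most $\tau_0$. Therefore

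$$\operatorname{Var}_pg\le\mathbb E\|g(Y)-z\|^2\le C^2/k+2/\tau_0 .$$

Finally, $2/\tau_0=4+4r_{\max}\le4+2h_{\max}$. $\square$

## B Utility Analysis

### B.1 Proof of Lemma 1

Finite risk implies that different distributions have different output laws. Consider the distributions on $\mathcal A$ and discard outputs of probability zero. This model is linear and injective, so it is regular at $p$ with nonsingular Fisher information.

The local asymptotic minimax theorem [8, 12] bounds $\mathcal R_s(Q)$ below by the expected $l_s$ loss of a centered Gaussian whose covariance is that of the efficient influence function $\tilde g$. The covariance of $\tilde g$ with the score in any direction equals that direction. The score in direction $e_x-p$ is $Q(y|x)/\Pr_p(y)-1$. Hence $\mathbb E[\tilde g\mid X=x]=e_x-p$, and $g=p+\tilde g$ has the required properties. $\square$

### B.2 Proof of Theorem 3

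**Upper bound.** Theorem 1 gives

$$\sum_x(\operatorname{Var}_pg_x)^{s/2}\le\Phi_s+\tau^{-s/2}\sum_xp_x^{s/2}\le\Phi_s+|\mathcal D|^{1-s/2}\tau^{-s/2}.$$

This settles $s=2$. For $s=1$, each $\hat p_x$ is a rescaled binomial count. By the Wasserstein form of the Berry–Esseen bound [6], the mean absolute deviation of a binomial differs from $\gamma_1$ times its standard deviation by at most an absolute constant. The bound therefore holds uniformly in $p$.

**A hard distribution.** All sums below are over $\mathcal D_S$. Write $E_x=e^{\varepsilon_x}$, and define probability vectors

$$p_x=V_x^{s/2}/\Phi_s,\qquad q_x\propto V_x^{s/2+1}.$$

The function defining $\Phi_s$ diverges at both endpoints, so its derivative vanishes at $\tau$. Since $I_x'=E_x(1-2\tau)-1$, this gives

$$\bar E:=\sum_xq_xE_x=\frac1{1-2\tau},\qquad\bar I:=\sum_xq_xI_x=\tau^2\bar E,\qquad p_x=\frac{q_xI_x}{\bar I}. \tag{6}$$

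In particular, $\tau_0\le\tau<1/2$.

**An information inequality.** Let $Q$ be input-private with finite risk, and draw $Y$ under $p$. Put

$$z_x=\frac{Q(Y|x)}{\Pr_p(Y)},\qquad\bar z=\sum_xq_xz_x,\qquad J_x=\mathbb E(z_x-\bar z)^2 .$$

Then $\mathbb Ez_x=1$ and $\sum_xp_xz_x=1$. By (6), the latter identity reads

$$\sum_xq_xE_xz_x=\frac{\bar z+\tau\bar E}{1-\tau}.$$

Let $c=\min_xz_x$. Privacy gives $c\le z_x\le E_xc$, and hence $z_x^2\le(E_x+1)cz_x-E_xc^2$. Average with weights $q$ and maximize over $c\in\mathbb R$. This yields

$$\sum_xq_x(z_x-\bar z)^2\le\psi(\bar z),\qquad\psi(t)=\frac{\big((2-\tau)t+\tau\bar E\big)^2}{4(1-\tau)^2\bar E}-t^2 .$$

The function $\psi$ is concave, because $(2-\tau)^2(1-2\tau)\le4(1-\tau)^2$. Moreover, $2-\tau+\tau\bar E=2\bar E(1-\tau)^2$, so $\psi(1)=\bar E(1-\tau)^2-1=\bar I$. Jensen's inequality now gives $\sum_xq_xJ_x\le\bar I$. Equivalently,

$$\sum_xp_xt_x\le1,\qquad\text{where }t_x=J_x/I_x. \tag{7}$$

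**Lower bound.** Take $g$ from Lemma 1. Unbiasedness gives $\operatorname{Cov}(g_x,z_x-\bar z)=1-q_x$, so $\operatorname{Var}_pg_x\ge(1-q_x)^2/J_x$. By Hölder's inequality and (7),

$$\sum_x(\operatorname{Var}_pg_x)^{s/2}\ge\Phi_s\sum_xp_x(1-q_x)^st_x^{-s/2}\ge\Phi_s\Big(\sum_xp_x(1-q_x)^{\frac{2s}{s+2}}\Big)^{\frac{s+2}2}.$$

Since $s\le2$, the right side is at least $\Phi_s(1-\langle p,q\rangle)^2\ge\Phi_s(1-2\max_xp_x)$. This proves (3).

**Consequences.** Equation (6) gives

$$\max_xV_x^{s/2+1}\le\sum_xV_x^{s/2+1}=\Phi_s/\bar I\le\Phi_s/\tau^2 .$$

For $s=2$, the bound $V_x\ge r_x/\tau$ gives $\tau^2\Phi_2\ge\tau_0R=k_{\rm eff}/2$. Hence $2\max_xV_x/\Phi_2\le\sqrt{8/k_{\rm eff}}$ and $1/(\tau\Phi_2)\le1/k_{\rm eff}$, which proves (a).

Under the assumptions of (b), both $\tau$ and $\Phi_1/k$ are bounded away from zero. The two error terms in (3) are $O(\Phi_1^{1/3})$ and $O(\sqrt{|\mathcal D|})$, and both are $o(\Phi_1)$. $\square$

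### B.3 Proof of Theorem 4

Put $c_y=\min_xQ(y|x)$ and $m_y=\Pr_p(y)$. An item $x_0$ with the smallest budget satisfies $c_y\ge e^{-\varepsilon_{\min}}Q(y|x_0)$. Summing over $y$ bounds $\tau$.

For $x\in\mathcal A$, the numbers $Q(y|x)$ lie in $[c_y,e^\varepsilon c_y]$ and have mean $m_y$. Their variance is at most $(e^\varepsilon c_y-m_y)(m_y-c_y)$ by the Bhatia–Davis inequality [5]. Omit outputs with $m_y=0$, which also have $c_y=0$, and put $J_x=\sum_y(Q(y|x)-m_y)^2/m_y$. Then

$$\frac1j\sum_{x\in\mathcal A}J_x\le(e^\varepsilon+1)(1-\tau)-1-e^\varepsilon\sum_y\frac{c_y^2}{m_y}\le\tau\big(e^\varepsilon(1-\tau)-1\big).$$

The last step uses $\sum_yc_y^2/m_y\ge(1-\tau)^2$. As in B.2, $\operatorname{Var}_pg_x\ge(1-1/j)^2/J_x$, so convexity gives the first inequality of the theorem. The second follows from $\tau\le\varepsilon_{\min}$ and $j\ge2$. $\square$

### B.4 Proof of Theorem 5

Write $Q_y=(Q(y|x))_{x\in\mathcal D}$. Every row $Q_y$ of an input-private mechanism is a nonnegative combination of the vectors

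$$v_S=\mathbf 1+\sum_{x\in S}e_x/r_x\quad(S\subseteq\mathcal D_S)\qquad\text{and}\qquad e_x\quad(x\in\mathcal D_N).$$

Indeed, if $c$ is its smallest entry, its sensitive coordinates lie in the box $\prod_x[c,e^{\varepsilon_x}c]$. Its remaining coordinates are at least $c$.

Put $f_x=e_x-m$, $\Sigma=\operatorname{diag}(m)-mm^\top$ and $\kappa=\operatorname{tr}\Sigma=1-\|m\|^2>0$. The variance of IPRR is $(1+R)^2\kappa$. On the cone generated above, define

$$\varphi(v)=(1+R)^2\,\frac{\|\Sigma v\|^2}{\langle p,v\rangle},\qquad\varphi(0)=0 .$$

The denominator is positive for $v\ne0$. The function $\varphi$ is convex and homogeneous, and hence subadditive.

The rows $Q_y^0=(e_y+r_y\mathbf 1)/(1+R)$ of IPRR form a basis and sum to $\mathbf 1$. They satisfy $\Sigma Q_y^0=m_yf_y/(1+R)$ and $\varphi(Q_y^0)=m_y\|f_y\|^2$. Let $\Lambda$ be the linear functional that agrees with $\varphi$ on this basis. Then $\Lambda(\mathbf 1)=\kappa$.

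**Reduction to pairs.** Let $F(S)=\langle p,v_S\rangle(\Lambda(v_S)-\varphi(v_S))$. This is a polynomial of degree at most two in the indicator vector of $S$. It equals $\kappa$ at the empty set. It vanishes on singletons, since $v_{\{x\}}$ is a multiple of $Q_x^0$. Consequently,

$$F(S)=\sum_{\{x,x'\}\subseteq S}F(\{x,x'\})+\frac\kappa2(|S|-1)(|S|-2). \tag{8}$$

Using $\|f_x-f_{x'}\|^2=2$ and $\|f_x\|^2+\kappa=2-2m_x$, we compute

$$\begin{aligned}F(\{x,x'\})&=(b_x+b_{x'}-1)\big(b_x\|f_x\|^2+b_{x'}\|f_{x'}\|^2-\kappa\big)-\|b_xf_x+b_{x'}f_{x'}\|^2\\&=2(b_x-1)(b_{x'}-1)+2b_xm_x+2b_{x'}m_{x'}-1-\|m\|^2 .\end{aligned}$$

Thus (4) says precisely that $F$ is nonnegative on pairs.

**Sufficiency.** Suppose (4) holds. By (8), $\varphi(v_S)\le\Lambda(v_S)$ for every $S$. Equality holds at $e_x$ for $x\in\mathcal D_N$, since this vector is a multiple of $Q_x^0$. Hence $\varphi\le\Lambda$ on the whole cone. For any input-private $Q$ and unbiased $g$, Cauchy–Schwarz gives

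$$\kappa^2=\Big(\sum_y\langle g(y)-p,\Sigma Q_y\rangle\Big)^2\le\operatorname{Var}_pg\cdot\frac{\sum_y\varphi(Q_y)}{(1+R)^2}\le\operatorname{Var}_pg\cdot\frac\kappa{(1+R)^2}.$$

Thus IPRR is optimal at $p$.

**Necessity.** Suppose $\varphi(v)>\Lambda(v)$ for some $v=v_{\{x,x'\}}$, and write $v=\sum_y\alpha_yQ_y^0$. For small $t>0$, take the rows $(1-t\alpha_y)Q_y^0$ together with one new row $tv$. They form an input-private mechanism.

Let $\xi=(1+R)^2\Sigma v/\langle p,v\rangle$. On the old and new outputs, respectively, use the estimates

$$p+\frac{(1+R)f_y-t\alpha_y\xi}{1-t\alpha_y}\qquad\text{and}\qquad p+\xi .$$

This estimator is unbiased: the terms involving $\xi$ cancel, and $p+(1+R)f_y$ is the estimator of IPRR. The derivative of its variance under $p$, at $t=0$, is

$$(1+R)^2\Lambda(v)-2(1+R)^2\langle\Sigma v,\xi\rangle+\langle p,v\rangle\|\xi\|^2=(1+R)^2\big(\Lambda(v)-\varphi(v)\big)<0 .$$

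Thus IPRR is not optimal at $p$.

**The minimax statement.** The distribution $p^*$ is positive on $\mathcal D_N$. Let $L^*$ be the variance in (1) at $p^*$. Apply Lemma 1 to the mixture of $p^*$ with weight $1-\delta$ and the uniform distribution on $\mathcal D$ with weight $\delta$. By concavity of variance, every $Q$ of finite risk has an unbiased $g$ with

$$\mathcal R_2(Q)\ge(1-\delta)\operatorname{Var}_{p^*}g .$$

Let $\delta\to0$. Uniqueness of $g$ for IPRR gives $\mathcal R_2(\mathrm{IPRR})=L^*$. If (4) holds at $p^*$, sufficiency gives $\mathcal R_2(Q)\ge L^*$ for every input-private $Q$.

If (4) fails at $p^*$, use the perturbation above with $p=p^*$. Its variance is smooth in $t$ and in the true distribution. For small $t>0$, it is strictly below that of IPRR on a fixed closed neighborhood of $p^*$. Outside that neighborhood it stays uniformly below $L^*$, because $p^*$ is the unique maximizer of (1). The worst-case variance is therefore less than $L^*$. $\square$

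### B.5 Proof of Theorem 6

**Lower bound.** Let $Q$ satisfy IPLDP and have finite risk. Sensitive inputs produce only sensitive outputs, so we may restrict $Q$ to a $k\times k$ stochastic matrix. Apply Lemma 1 at $u$. The vectors $g(y)$ are then the columns of the inverse of this matrix. Hence $\langle Q_y,g(y)\rangle=1$ and $\langle\mathbf 1,g(y)\rangle=1$. With $m_y=\langle Q_y,u\rangle$, it follows that

$$\langle Q_y-m_y\mathbf 1,\ g(y)-u\rangle=1-m_y .$$

The entries of $Q_y$ lie in some interval $[c,e^{\varepsilon_y}c]$. As in B.3, and then maximizing over $c$,

$$\tfrac1k\|Q_y-m_y\mathbf 1\|^2\le(e^{\varepsilon_y}c-m_y)(m_y-c)\le m_y^2/h_y^2 .$$

Thus $m_y\|g(y)-u\|\ge h_y(1-m_y)/\sqrt k$. By Jensen's inequality,

$$\mathcal R_2(Q)\ge\sum_ym_y\|g(y)-u\|^2\ge\frac1k\Big(\sum_yh_y(1-m_y)\Big)^2\ge\frac{(H-h_{\max})^2}k .$$

**Upper bound.** Choose $\bar\varepsilon$ with $1/\sinh(\bar\varepsilon/2)\le\eta/4$. Replace each budget by $\tilde\varepsilon_y=\min(\varepsilon_y,\bar\varepsilon)$, which only strengthens privacy.

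Sort these budgets into $\Gamma$ consecutive groups whose sizes differ by at most one. Let $\varepsilon'_y$ be the smallest budget in the group of $y$. For a sufficiently large constant $\Gamma=\Gamma(\eta)$ and all large $k$,

$$\sum_y(\tilde\varepsilon_y-\varepsilon'_y)\le\lceil k/\Gamma\rceil\bar\varepsilon\le\eta k .$$

Apply Theorem 2 with $\beta_y=e^{\varepsilon'_y/2}$ and $B=e^{\bar\varepsilon/2}$, and use orthogonal response for the budgets $\tilde\varepsilon_y$. With $t_y=(\tilde\varepsilon_y-\varepsilon'_y)/2$, we have

$$\frac{c_y}{1+\eta}=\frac{\cosh t_y}{\sinh(\tilde\varepsilon_y/2)}\le\frac1{\sinh(\tilde\varepsilon_y/2)}+\tanh\frac{t_y}2\le h_y+\frac\eta4+\frac{t_y}2 .$$

Summing gives $C\le(1+\eta)H+\eta k$. Capping the budgets increases $h_{\max}$ by at most $1/4$, so Lemma 2 gives the stated bound.

If $H/k$ is bounded away from zero and $h_{\max}=o(H)$, then $2h_{\max}+5=o(H^2/k)$ as $k\to\infty$. Letting $\eta\to0$ proves the last assertion. $\square$

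## References

1. Acharya, J., Bonawitz, K., Kairouz, P., Ramage, D., Sun, Z.: Context-aware local differential privacy. In: ICML (2020)
2. Alexeev, B., Jasper, J., Mixon, D.G.: Asymptotically optimal approximate Hadamard matrices. arXiv:2511.14653 (2025)
3. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edn. Wiley (2016)
4. Balle, B., Bell, J., Gascón, A., Nissim, K.: The privacy blanket of the shuffle model. In: CRYPTO (2019)
5. Bhatia, R., Davis, C.: A better bound on the variance. Amer. Math. Monthly **107** (2000)
6. Chen, L.H.Y., Goldstein, L., Shao, Q.M.: Normal Approximation by Stein's Method. Springer (2011)
7. Gu, X., Li, M., Xiong, L., Cao, Y.: Providing input-discriminative protection for local differential privacy. In: ICDE (2020)
8. Hájek, J.: Local asymptotic minimax and admissibility in estimation. In: Sixth Berkeley Symposium (1972)
9. Kahane, J.P.: Sur les polynômes à coefficients unimodulaires. Bull. London Math. Soc. **12** (1980)
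10. Kairouz, P., Oh, S., Viswanath, P.: Extremal mechanisms for local differential privacy. J. Mach. Learn. Res. **17** (2016)
11. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. **12** (1960)
12. Le Cam, L., Yang, G.L.: Asymptotics in Statistics, 2nd edn. Springer (2000)
13. Li, X., Zhu, H., Zhang, Z., Xie, M.: Item-oriented personalized local differential privacy for discrete distribution estimation
14. McFarland, R.L.: A family of difference sets in non-cyclic groups. J. Combin. Theory Ser. A **15** (1973)
15. Murakami, T., Kawamoto, Y.: Utility-optimized local differential privacy mechanisms for distribution estimation. In: USENIX Security (2019)
16. OpenAI: Ultraflat real Littlewood polynomials. Preprint, github.com/openai/math (2026)
17. Park, H.Y., Nam, S.H., Lee, S.H.: Exactly optimal and communication-efficient private estimation via block designs. arXiv:2305.01261 (2023)
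18. Wallis, W.D.: Construction of strongly regular graphs using affine designs. Bull. Austral. Math. Soc. **4** (1971)
19. Wang, T., Blocki, J., Li, N., Jha, S.: Locally differentially private protocols for frequency estimation. In: USENIX Security (2017)
20. Ye, M., Barg, A.: Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. Electron. J. Stat. **13** (2019)
21. Yoon, S.M., Park, H.Y., Nam, S.H., Lee, S.H.: Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. arXiv:2509.24173 (2025)
22. Zamani, A., Sadeghi, P., Skoglund, M.: Privacy-utility trade-offs under multi-level point-wise leakage constraints. arXiv:2601.04815 (2026)
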